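# LIMIT LAWS FOR THE MEDOID AS AN ESTIMATOR OF THE $L_1$-MEDIAN IN INFINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a random variable in an infinite dimensional separable Banach space, having an $L_1$-median. The medoid of a sample is the observation whose total distance to the others is smallest. Assume that the law of $X$ has a density with Lipschitz logarithm with respect to a Gaussian measure of full support. We prove that, whatever the norm, the excess risk of the medoid has a Gumbel limit, and that the gradient of the risk at the medoid is asymptotically normal along a dense set of directions. We deduce a central limit theorem for a class of linear functionals of the medoid, under either a small ball condition or a condition on the norm. In a Hilbert space, the error of the medoid is equivalent to that of the best observation, and we compute its bias. Finally, consider all laws which are not carried by a line and have an inverse moment at the median. Up to a term of order $n^{-1/2}$, the medoid has the rate of the best observation for each such law in a Hilbert space, and this fails in every space not isomorphic to a Hilbert space.

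*AMS subject classification*: 62G20; 60B12; 60G15; 60G70.

*Key-words and phrases*: $L_1$-median, medoid, small ball probability, Gumbel law, central limit theorem.

## 1. Introduction

Let $E$ be a separable real Banach space, $X$ an $E$-valued random variable and $X_1,X_2,\dots$ independent copies of $X$. For $\alpha\in E$, put
$$\varphi(\alpha)=E[\|X-\alpha\|-\|X\|],\qquad \varphi_n(\alpha)=\frac1n\sum_{i=1}^n(\|X_i-\alpha\|-\|X_i\|).$$
An $L_1$-median of $X$ is a minimizer $\alpha_0$ of $\varphi$. One exists as soon as $E$ is a dual space (Valadier (1984), Kemperman (1987)). Cadre (2001) studied two estimators of $\alpha_0$. The first one minimizes $\varphi_n$ over $E$. The second one is $X_{T_n}$, where
$$T_n\in\mathrm{Argmin}_{1\le i\le n}\ \varphi_n(X_i).$$
It is known as the medoid (Kaufman and Rousseeuw (1990)). It always exists, it only requires the pairwise distances, and for functional data it is one of the observed curves. Cadre proved that, in a separable dual space, it converges weak* to a unique median lying in the support of $X$.

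Much has since been learnt about the first estimator. It is norm consistent in uniformly convex spaces and $\sqrt n$-asymptotically normal in Hilbert spaces, under mild conditions (Romon (2022); see also Gervini (2008), Chakraborty and Chaudhuri (2014), Jaffe (2024)). For the medoid, consistency has been studied in metric spaces by Sverdrup-Thygesen (1981), Jiang and Arias-Castro (2021) and Evans and Jaffe (2024). We know of no exact rate or limit law for it in infinite dimension.

This paper provides both, for Gaussian laws and their log-Lipschitz perturbations. For a standard Brownian motion in $L_2[0,1]$, for instance,
$$\sqrt{8\log n}\,\|X_{T_n}\|\to1\quad\text{in probability},$$
while $(\log n)\langle X_{T_n},f\rangle$ has a nondegenerate normal limit for every $f\neq0$. Weak convergence is thus strictly faster than strong convergence. The main theorem requires nothing of the norm, nor of the decay of the covariance. We also show that the medoid is rate optimal among data valued estimators, for a large class of laws, only if $E$ is isomorphic to a Hilbert space.

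The proofs rest on the small deviations of the convex function $\varphi$ under a Gaussian measure. For weighted sums of independent variables, hence for Gaussian quadratic forms, the Gumbel behaviour of the lower tail is due to Davis and Resnick (1991); see also Lifshits (1997). Our $\varphi$ is neither additive nor homogeneous, and we use log-concavity instead. Normality comes from the mechanism which makes projections of large spheres Gaussian (Diaconis and Freedman (1987)). Lemma 4 adapts the concentration argument of Gromov and Milman (1987) and Arias-de-Reyna, Ball and Villa (1998).

Section 2 contains the hypotheses and the results, and Section 3 the proofs. Explicit rates, and an example for the supremum norm, are given in Section 4.

## 2. Notations, hypotheses and main results

Throughout, $E$ is infinite dimensional, $B(a,r)$ is a closed ball, $\mu$ is the law of $X$, and $\Rightarrow$ denotes convergence in law. Theorems 1 to 3 are proved under the following hypothesis.

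**Hypothesis (A)** *We have $d\mu=e^{-U}d\gamma$, where $\gamma$ is a centered Gaussian measure with support $E$ and $U$ is Lipschitz. Moreover, $X$ has an $L_1$-median $\alpha_0$.*

The last condition is automatic if $E$ is a dual space, or if $U$ is even, in which case $\alpha_0=0$. Uniqueness is part of Lemma 1. Every Gaussian law with infinite dimensional support satisfies (A), after a translation and restriction to its support.

We use the Cameron–Martin formula, Fernique's theorem and Anderson's inequality (see Bogachev (1998)), and two further facts.

- The measure $\gamma$ is log-concave: $\gamma(C)\ge\gamma(A)^s\gamma(B)^{1-s}$ whenever $A,B,C$ are Borel sets with $sA+(1-s)B\subset C$ and $0<s<1$ (Borell (1974)).
- A real Lipschitz function on $E$ is Gâteaux differentiable almost everywhere, for every Gaussian measure with support $E$ (Phelps (1978)).

**Definition of the Hessian**

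Let $D$ be the dense subspace of the vectors $v=\int x\,\hat v(x)\gamma(dx)$, where $\hat v\in E^*$. We write $\partial_v$ for the derivative along $v$, and $J(x)\in E^*$ for the Gâteaux derivative of the norm at $x$. For $v\in D$, set
$$q_v=\hat v+\partial_vU,\qquad Hv=E[q_v(X)J(X-\alpha_0)]\in E^*,\qquad H(v,u)=\langle Hv,u\rangle,$$
the integral being a weak* one. By Lemma 1, $H(\cdot,\cdot)$ is the Hessian of $\varphi$ at $\alpha_0$ along $D$, and it is positive definite. Let $(Z_v)_{v\in D}$ be a centered Gaussian process with covariance $H$.

**Definition of the normalizing sequences**

Let
$$\psi=\varphi-\varphi(\alpha_0),\qquad K(t)=\{\psi\le t\},\qquad F(t)=\gamma(K(t)).$$
The function $\log F$ is concave on $(0,\infty)$, and we denote its right derivative by $\lambda(t)$. For $n\ge2$, define $t_n$ and $\lambda_n$ by
$$\mu(K(t_n))=1/n,\qquad \lambda_n=\lambda(t_n).$$
Let $c_n$ be the barycenter of $\gamma(\cdot\,|K(t_n))$. If $U$ is even, then $c_n=\alpha_0=0$. Finally,
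$$d_n=\min_{i\le n}\|X_i-\alpha_0\|$$
is the error of the best observation. No estimator with values in the sample can do better.

**Theorem 1** *Assume (A). Then $t_n\to0$, $\lambda_nt_n\to\infty$ and $\lambda_n=n^{o(1)}$. Moreover:*

*i) with probability tending to 1, $X_{T_n}$ is the observation which minimizes $\varphi$;*

*ii) for all $v_1,\dots,v_k\in D$,*
$$\Big(\lambda_n\big(\psi(X_{T_n})-t_n\big),\ \big(\sqrt{\lambda_n}\,\partial_{v_j}\varphi(X_{T_n})\big)_{j\le k}\Big)\Rightarrow\big(W,(Z_{v_j})_{j\le k}\big),$$
*where $W$ is independent of $Z$ and $P(W>x)=\exp(-e^x)$.*

The norm is called *2-uniformly convex* if there is $c>0$ such that $1-\|(x+y)/2\|\ge c\|x-y\|^2$ for all unit vectors $x,y$.

**Theorem 2** *Assume (A), and let $v\in D$.*

*i) If $-\log P(\|X-\alpha_0\|\le\varepsilon)=O(\varepsilon^{-\theta})$ as $\varepsilon\to0$, for some $\theta<1$, then*
$$\sqrt{\lambda_n}\,\langle Hv,X_{T_n}-\alpha_0\rangle\Rightarrow\mathcal N(0,H(v,v)).$$

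*ii) Assume instead that the norm is 2-uniformly convex and Fréchet differentiable off 0. Then the form $Hv\mapsto H(v,v)$ extends continuously to a form $\sigma^2$ on the norm closure of $HD$, and for every $f$ in this closure,*
$$\sqrt{\lambda_n}\,\langle f,X_{T_n}-c_n\rangle\Rightarrow\mathcal N(0,\sigma^2(f)).$$

When $E$ is a Hilbert space, identified with its dual, we put
$$\rho=\|X-\alpha_0\|,\qquad S=(X-\alpha_0)/\rho,\qquad \kappa=E[1/\rho].$$
Under (A), we shall see that $H$ extends to the invertible operator $\kappa I-E[S\otimes S/\rho]$. Let
$$r_n=(2t_n/\kappa)^{1/2},\qquad b=-\tfrac12H^{-1}E[S/\rho^2].$$

**Theorem 3** *Assume (A), and let $E$ be a Hilbert space. Then:*

*i) $\|X_{T_n}-\alpha_0\|/r_n\to1$ and $d_n/r_n\to1$ in probability;*

*ii) for every $f\in E$, $\sqrt{\lambda_n}\langle f,X_{T_n}-c_n\rangle\Rightarrow\mathcal N(0,\langle H^{-1}f,f\rangle)$;*

*iii) for every $f$ in the dense subspace $HD$,*
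$$\langle f,X_{T_n}-\alpha_0\rangle=r_n^2\langle f,b\rangle+\lambda_n^{-1/2}Z_n(f)+o_P(r_n^2),$$
*where $Z_n(f)\Rightarrow\mathcal N(0,\langle H^{-1}f,f\rangle)$.*

The last result does not assume (A).

**Theorem 4** *Consider the laws on $E$ which are not carried by a line, and have a unique $L_1$-median $\alpha_0$ with $E\|X-\alpha_0\|^{-1}<\infty$.*

*i) If $E$ is a Hilbert space, each of these laws satisfies*
$$\|X_{T_n}-\alpha_0\|=O_P(d_n+n^{-1/2}).\tag{1}$$

*ii) If $E$ is not isomorphic to a Hilbert space, (1) fails for one of these laws, which can be taken symmetric.*

**Remark 1** Under (A), $\|X_{T_n}-\alpha_0\|\ge\psi(X_{T_n})$, and the latter is equivalent to $t_n=n^{-o(1)}$. The convergence is therefore slower than any power of $n$. By Theorem 3 i), in a Hilbert space this is entirely due to the restriction to the observations.

**Remark 2** The limit covariance of the sample median in a Hilbert space is $H^{-1}E[S\otimes S]H^{-1}$. That of the medoid is $H^{-1}$. This operator is not of trace class, so the convergence in Theorem 3 ii) cannot take place in the norm topology.

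**Remark 3** Theorem 2 ii) applies to $L_p$ for $1<p\le2$, and Theorem 2 i) to any norm. We do not decide here whether linear functionals of the medoid are asymptotically normal when both conditions fail.

## 3. Proofs

Hypothesis (A) is in force until the proof of Theorem 4. The letters $c,C$ denote positive constants.

**Lemma 1** *i) If $\psi(\alpha_j)\to0$, then $\|\alpha_j-\alpha_0\|\to0$. Moreover $\|\alpha-\alpha_0\|\le1+C\psi(\alpha)$ for all $\alpha$.*

*ii) For $v\in D$ and $\alpha\in E$,*
$$\partial_v\varphi(\alpha)=-E[q_v(X)\|X-\alpha\|].\tag{2}$$
*This function of $\alpha$ has Gâteaux derivative $H_\alpha v=E[q_v(X)J(X-\alpha)]$, which is weak\* continuous in $\alpha$. If $v\neq0$, then $\langle H_\alpha v,v\rangle>0$.*

**Proof** i) Suppose that the first assertion fails. By convexity, there are $\delta>0$ and vectors $h_j$ of norm $\delta$ with $\psi(\alpha_0+h_j)\to0$. The functions
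$$\Theta_j(y)=\|y\|+\|y-h_j\|-2\|y-h_j/2\|$$
are nonnegative and 4-Lipschitz, and $E\Theta_j(X-\alpha_0)\le\psi(\alpha_0+h_j)\to0$. Since $\mu$ has full support, $\Theta_j\to0$ pointwise.

Fix $y$ and $R>1$. On $[0,R]$, the convex function $s\mapsto\|y-sh_j\|$ differs from its chord by at most $R\,\Theta_j(y/R)$. Hence
$$\|y-h_j\|-\|y\|\ge\frac{\|y-Rh_j\|-\|y\|}{R}-o(1)\ge\delta-\frac{2\|y\|}R-o(1).$$
Letting $R\to\infty$ and using Fatou's lemma, we get $\liminf\psi(\alpha_0+h_j)\ge\delta$, a contradiction. In particular $\psi$ is bounded away from 0 on the unit sphere about $\alpha_0$, and the second assertion follows by convexity.

ii) By the Cameron–Martin formula,
$$\varphi(\alpha+sv)+E\|X\|=\int\|x-\alpha\|\,e^{-U(x+sv)-s\hat v(x)-s^2\hat v(v)/2}\gamma(dx).$$
Fernique's theorem allows us to differentiate at $s=0$, which gives (2). For each $\alpha$, the norm is almost surely Gâteaux differentiable at $X-\alpha$, and $J$ is norm to weak* continuous on its domain. Dominated convergence gives the formula for $H_\alpha v$ and its continuity.

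Now condition on the line $y+\mathbb Rv$ containing $X$. On it, $X=y+sv$, where $s$ has a positive density $\pi$, and $q_v=-\pi'/\pi$. With $g(s)=\|y+sv-\alpha\|$, the conditional expectation of $q_v(X)\langle J(X-\alpha),v\rangle$ is
$$-\int g'\pi'\,ds=\int\pi\,dg'.$$
It is positive, because $dg'$ is a positive measure of mass $2\|v\|$. □

Thus the sets $K(t)$ are bounded, and shrink to $\alpha_0$ as $t\to0$. The function $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. The same holds for $t\mapsto\mu(K(t))$, so $t_n$ is well defined and tends to 0. On $K(t)$, the density of $\mu$ tends uniformly to $e^{-U(\alpha_0)}$.

**Lemma 2** *As $t\to0$, we have for every $x\in\mathbb R$*
$$F\big(t+x/\lambda(t)\big)/F(t)\to e^x.$$
*Moreover $t\lambda(t)\to\infty$ and $\log\lambda(t)=o(|\log F(t)|)$.*

**Proof** Let $V\subset D$ have dimension $2m$, and let $V'=\bigcap_{v\in V}\ker\hat v$. Then $E=V\oplus V'$ and $\gamma=\gamma_V\otimes\gamma_{V'}$, where $\gamma_V$ has a continuous positive density. Let $g_0$ be its value at the $V$-component of $\alpha_0$.

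For $y\in V'$, let $\bar\psi(y)$ be the minimum of $\psi$ on $y+V$, attained at $p(y)$. By Lemma 1, $p(y)\to\alpha_0$ as $\bar\psi(y)\to0$. By Lemma 1 and Taylor's formula, as $\bar\psi(y)\to0$ and $z\to0$ in $V$,
$$\psi(p(y)+z)=\bar\psi(y)+\big(\tfrac12+o(1)\big)H(z,z),\qquad\partial_v\varphi(p(y)+z)=H(v,z)+o(\|z\|),\tag{3}$$
for $v\in V$.

Let $\omega$ be the volume of $\{z\in V:H(z,z)\le2\}$. By (3), the section of $K(t)$ by $y+V$ has volume $(1+o(1))\,\omega\,(t-\bar\psi(y))_+^m$, uniformly in $y$. If $\bar F$ is the distribution function of $\bar\psi$ under $\gamma_{V'}$, we obtain
$$F(t)\sim g_0\,\omega\,F_m(t),\qquad F_m(t)=\int(t-s)_+^m\,d\bar F(s).\tag{4}$$
By Minkowski's inequality, $F_m^{1/m}$ is convex on $\mathbb R$. So $F$ is log-concave while, for every $m$, $F^{1/m}$ is equivalent to a convex function. We now combine these two properties.

Define $\ell=\ell(t)\in(0,t)$ by $F(t-\ell)=F(t)/e$, and let
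$$L_t(x)=\log\frac{F(t+x\ell)}{F(t)}.$$
This function is concave, with $L_t(0)=0$ and $L_t(-1)=-1$. Hence $L_t(x)\le x$ for $x\notin(-1,0)$. For such $x$, the convexity of $F_m^{1/m}$ and (4) give
$$\liminf_{t\to0}e^{L_t(x)/m}\ge1+x(1-e^{-1/m}).$$
Letting $m\to\infty$, we get $L_t(x)\to x$ outside $(-1,0)$. By concavity the convergence holds locally uniformly on $\mathbb R$, and the right derivatives of $L_t$ tend to 1.

At $x=0$ this says that $\lambda(t)\ell(t)\to1$, which proves the first assertion. For each $x$, $F(t-x/\lambda(t))$ is then eventually positive, so that $t\lambda(t)\to\infty$. At $x=-1$, we get $\lambda(t-\ell)/\lambda(t)\to1$. Each step from $t$ to $t-\ell(t)$ therefore increases $|\log F|$ by 1 and $\log\lambda$ by $o(1)$. As $\lambda$ is monotone, the last assertion follows. □

**Lemma 3** *Let $V\subset D$ be finite dimensional, $a\in\mathbb R$ and $\lambda=\lambda(t)$. Under $\gamma$ or $\mu$ conditioned on $K(t+a/\lambda)$, the pair*
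$$\big(\lambda(\psi-t),\ (\sqrt\lambda\,\partial_v\varphi)_{v\in V}\big)$$
*converges in law as $t\to0$. The limit has independent components. The first one has density $e^{x-a}$ on $(-\infty,a]$, and the second one is $(Z_v)_{v\in V}$.*

**Proof** It suffices to treat $\gamma$. We may assume that $\dim V=2m$, and we keep the previous notations. By Lemma 2 and (4),
$$F_m(t+x/\lambda)/F_m(t)\to e^x.$$
The derivatives of $F_m$ of order less than $m$ are convex, and the right derivative of order $m$ is $m!\,\bar F$. When convex functions converge to a differentiable limit, so do their derivatives. Applying this $m$ times, we get
$$m!\,\lambda^{-m}\bar F(t+x/\lambda)/F_m(t)\to e^x.$$

Write a point of $E$ as $p(y)+z$, and put $s=\lambda(\bar\psi(y)-t)$ and $\zeta=\sqrt\lambda\,z$. By the above and (4), the image of $\gamma/F(t)$ under $(s,\zeta)$ converges vaguely to $e^s\,ds\,d\zeta/(m!\,\omega)$. By (3), uniformly for bounded $(s,\zeta)$,
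$$\lambda(\psi-t)=s+\tfrac12H(\zeta,\zeta)+o(1),\qquad\sqrt\lambda\,\partial_v\varphi=H(v,\zeta)+o(1).$$
In the variables $x=s+\frac12H(\zeta,\zeta)$ and $\zeta$, the limit measure is
$$e^x\,dx\ \otimes\ \frac{e^{-H(\zeta,\zeta)/2}\,d\zeta}{m!\,\omega}.$$
The second factor is a Gaussian probability measure, under which the variables $H(v,\zeta)$ have covariance $H$. The limit measure gives mass $e^a$ to $\{x\le a\}$, and this is also the limit of $F(t+a/\lambda)/F(t)$. Hence no mass escapes, and the lemma follows. □

**Proof of Theorem 1** The assertions on $t_n$ and $\lambda_n$ follow from Lemma 2. Let $I_n$ be the almost surely unique index $i\le n$ minimizing $\psi(X_i)$, and let $K_{n,a}=K(t_n+a/\lambda_n)$. By Lemma 2,
$$n\,\mu(K_{n,a})\to e^a.\tag{5}$$
The law of $X_{I_n}$ has density $n\,[1-\mu(K(\psi(\alpha)))]^{n-1}$ with respect to $\mu(d\alpha)$. Together with (5) and Lemma 3, this gives ii) with $I_n$ in place of $T_n$.

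It remains to prove i). By (5), the points $\lambda_n(\psi(X_i)-t_n)$ converge, on each half-line $(-\infty,a]$, to a Poisson process of intensity $e^x\,dx$. If $g_n$ is the gap between the two smallest values $\psi(X_i)$, then $\lambda_ng_n$ converges in law to a positive variable.

Given $X_i$, the variables $\|X_j-X_i\|-\|X_j-\alpha_0\|$, $j\ne i$, are independent, have mean $\psi(X_i)$, and are bounded by $\|X_i-\alpha_0\|$. Let $\varepsilon_n=3\sqrt{\log n/n}$. By Hoeffding's inequality, a union bound and Lemma 1 i), with probability tending to 1 we have for all $i\le n$
$$|\varphi_n(X_i)-\varphi_n(\alpha_0)-\psi(X_i)|\le\varepsilon_n(1+C\psi(X_i)).$$
On this event, for $n$ large and all $i\neq I_n$,
$$\varphi_n(X_i)-\varphi_n(X_{I_n})\ge(1-C\varepsilon_n)g_n-2\varepsilon_n\big(1+C\psi(X_{I_n})\big).$$
Since $\lambda_n\varepsilon_n\to0$, the right-hand side is positive with probability tending to 1. □

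This proof also shows that, for any Borel sets $A_n$ and any $a$,
$$\limsup_nP(X_{T_n}\in A_n)\le e^a\limsup_n\gamma(A_n|K_{n,a})+\exp(-e^a).\tag{6}$$

**Lemma 4** *Assume that the norm is 2-uniformly convex. For $t$ small, every $L$-Lipschitz function on $K(t)$ has variance at most $CL^2/\lambda(t)$ under $\gamma(\cdot\,|K(t))$.*

**Proof** We first show that
$$\varphi(\alpha)+\varphi(\alpha')-2\varphi\Big(\frac{\alpha+\alpha'}2\Big)\ge c\|\alpha-\alpha'\|^2,\qquad\alpha,\alpha'\in B(\alpha_0,1).\tag{7}$$
Choose three non-collinear points, and $r>0$ such that no line passes within $2r$ of all three. The three balls of radius $r$ about them have positive $\mu$-measure. One of them is at distance at least $r$ from the line through $\alpha$ and $\alpha'$.

For $x$ in this ball, put $u=x-\alpha$, $u'=x-\alpha'$, $s=1/\|u\|$, $s'=1/\|u'\|$, and
$$z=su-s'u'=(s-s')u+s'(\alpha'-\alpha).$$
Then $\|z\|\ge r|s-s'|$, whence $s'\|\alpha-\alpha'\|\le(1+\|u\|/r)\|z\|$. If, say, $\|u\|\le\|u'\|$, we write
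$$u+u'=\|u\|(su+s'u')+(\|u'\|-\|u\|)s'u'.$$
By 2-uniform convexity,
$$\|u\|+\|u'\|-\|u+u'\|\ge c\|u\|\,\|z\|^2\ge c\|\alpha-\alpha'\|^2.$$
The left-hand side is nonnegative for every $x\in E$, and (7) follows by integration.

Now let $A,B$ be closed subsets of $K(t)\subset B(\alpha_0,1)$ at distance at least $\delta$. By (7), $(A+B)/2\subset K(t-c\delta^2/2)$. The log-concavity of $\gamma$, and then that of $F$, give
$$\gamma(A)\gamma(B)\le F(t-c\delta^2/2)^2\le F(t)^2e^{-c\lambda(t)\delta^2}.$$
Hence an $L$-Lipschitz function deviates from its median by more than $L\delta$ with conditional probability at most $4e^{-c\lambda(t)\delta^2}$. It remains to integrate this bound. □

**Proof of Theorem 2** Let
$$R_v(\alpha)=\partial_v\varphi(\alpha)-\langle Hv,\alpha-\alpha_0\rangle.$$

i) Put
$$\Delta(\alpha)=\|X-\alpha\|-\|X-\alpha_0\|+\langle J(X-\alpha_0),\alpha-\alpha_0\rangle,$$
so that $0\le\Delta(\alpha)\le2\|\alpha-\alpha_0\|$. Since $\alpha_0$ minimizes $\varphi$, we have $EJ(X-\alpha_0)=0$ and $\partial_v\varphi(\alpha_0)=0$. Therefore $E\Delta(\alpha)=\psi(\alpha)$ and, by (2),
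$$R_v(\alpha)=-E[q_v(X)\Delta(\alpha)].$$
The variable $q_v(X)$ has exponential moments of all orders. Splitting the expectation according to whether $|q_v(X)|\le\log(1/t)$, we obtain $|R_v|\le Ct\log(1/t)$ on $K(2t)$, for $t$ small.

On the other hand, $\log F$ is concave and $B(\alpha_0,t/2)\subset K(t/2)$, so
$$t\lambda(t)/2\le\log F(t)-\log F(t/2)\le-\log\gamma(B(\alpha_0,t/2))=O(t^{-\theta}).$$
Consequently $\sqrt{\lambda(t)}\,\sup_{K(2t)}|R_v|\to0$. As $P(X_{T_n}\in K(2t_n))\to1$, the result follows from Theorem 1 ii).

ii) Write $E_n$ for the expectation under $\gamma(\cdot\,|K(t_n))$, and fix $a\ge0$. We have $\gamma(K(t_n)|K_{n,a})\to e^{-a}$ and $\lambda(t_n+a/\lambda_n)\sim\lambda_n$. By Lemma 4 and the Cauchy–Schwarz inequality, for $n$ large and every $L$-Lipschitz function $g$ on $K_{n,a}$,
$$\int(g-E_ng)^2\,d\gamma(\cdot\,|K_{n,a})\le C_aL^2/\lambda_n.\tag{8}$$

The norm being Fréchet differentiable, $J$ is norm continuous off 0. Hence $\|H_\alpha v-Hv\|\to0$ as $\alpha\to\alpha_0$, and the Lipschitz constant of $R_v$ on $K_{n,a}$ tends to 0. By (6) and (8),
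$$\sqrt{\lambda_n}\,\big(R_v(X_{T_n})-E_nR_v\big)\to0\quad\text{in probability}.$$
The function $\partial_v\varphi$ is Lipschitz by (2). Under $\gamma(\cdot\,|K(t_n))$, the variable $\sqrt{\lambda_n}\,\partial_v\varphi$ thus has bounded variance, and it converges in law to $Z_v$ by Lemma 3. So its mean tends to 0, and
$$\sqrt{\lambda_n}\langle Hv,X_{T_n}-c_n\rangle=\sqrt{\lambda_n}\,\partial_v\varphi(X_{T_n})+o_P(1)\Rightarrow Z_v.$$

The same computation under $\gamma(\cdot\,|K(t_n))$, with Lemma 4 applied to $Hv$, shows that $H(v,v)\le C\|Hv\|^2$. The form therefore extends to the closure of $HD$. For $f$ in this closure, we apply (6) and (8) to $g=f-Hv$, and let $Hv\to f$ and then $a\to\infty$. □

**Proof of Theorem 3** By projection on a subspace of large finite dimension, and since $e^{-U}\in L_2(\gamma)$, we have $\sup_\alpha E\|X-\alpha\|^{-k}<\infty$ for every $k$. Also, $\mu$ charges no line. We may thus take expectations in the Taylor expansions of the norm. They show that $H=\kappa I-\Gamma$, with $\Gamma=E[S\otimes S/\rho]$, and that
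$$\psi(\alpha_0+h)=\tfrac12\langle Hh,h\rangle+O(\|h\|^3),\tag{9}$$
$$\partial_v\varphi(\alpha_0+h)=\langle Hv,h\rangle+E\,\frac{\langle S,v\rangle\|h\|^2+2\langle S,h\rangle\langle v,h\rangle-3\langle S,h\rangle^2\langle S,v\rangle}{2\rho^2}+O(\|h\|^3).\tag{10}$$
The operator $\Gamma$ is positive, with trace $\kappa$ and rank at least 2. Hence $\|\Gamma\|<\kappa$ and $H$ is invertible. So $HD$ is dense, and ii) follows from Theorem 2 ii).

Let $h_n=X_{T_n}-\alpha_0$. By Theorem 1, $\psi(X_{T_n})/t_n\to1$ in probability. By (9), $\|h_n\|^2$ is then of exact order $t_n$, and $\lambda_n\|h_n\|^2\to\infty$ in probability. For $v\in D$, Theorem 1 and (10) give
$$\langle Hv,h_n\rangle=O_P(\lambda_n^{-1/2})+O_P(\|h_n\|^2)=o_P(\|h_n\|).$$
By density, $\langle f,h_n\rangle=o_P(\|h_n\|)$ for every $f\in E$. By dominated convergence, $\langle\Gamma h,h\rangle$ and the terms of (10) which contain $\langle S,h\rangle$ are $o_P(\|h_n\|^2)$ at $h=h_n$.

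Now (9) gives $\|h_n\|/r_n\to1$, and (10) gives iii), with $f=Hv$ and $Z_n(f)=\sqrt{\lambda_n}\,\partial_v\varphi(X_{T_n})$. Finally, by concavity of the square root,
$$\|X-\alpha_0-h\|\le\rho-\langle S,h\rangle+\|h\|^2/(2\rho).\tag{11}$$
Thus $\psi(\alpha_0+h)\le\kappa\|h\|^2/2$, and so $2\psi(X_{I_n})/\kappa\le d_n^2\le\|h_n\|^2$. This completes the proof of i). □

**Proof of Theorem 4** i) Let $S_i$ and $\rho_i$ be the copies of $S$ and $\rho$ attached to $X_i$. We have $ES=0$, so $s_n=\|n^{-1}\sum_{i\le n}S_i\|=O_P(n^{-1/2})$. Since
$$\|X-\alpha_0-h\|^2-(\rho-\langle S,h\rangle)^2=\|h\|^2-\langle S,h\rangle^2,$$
we have
$$\|X-\alpha_0-h\|\ge\rho-\langle S,h\rangle+\frac{\|h\|^2-\langle S,h\rangle^2}{2(1+\rho)(1+\|h\|)}.$$
The operators $n^{-1}\sum_{i\le n}(I-S_i\otimes S_i)/(1+\rho_i)$ converge in norm to their mean. This mean is invertible, because $\mu$ is not carried by a line. Using also (11), we get with probability tending to 1, for all $h$,
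$$\frac{c\|h\|^2}{1+\|h\|}-s_n\|h\|\le\varphi_n(\alpha_0+h)-\varphi_n(\alpha_0)\le s_n\|h\|+\kappa\|h\|^2.$$
Comparing $h_n=X_{T_n}-\alpha_0$ with the best observation yields
$$c\|h_n\|^2/(1+\|h_n\|)\le s_n\|h_n\|+s_nd_n+\kappa d_n^2.$$
As $d_n\le d_1$, this gives first $\|h_n\|=O_P(1)$, and then (1).

ii) Let $G$ have a centered Gaussian law $\gamma$ with support $E$, and define $D$ as before. Let $\gamma_{a,\varepsilon}$ be the law of $\pm a+\varepsilon G$, with an independent symmetric sign. We construct a measure
$$\nu=\gamma+\sum_{k\ge2}w_k\big(\gamma_{a_k,\varepsilon_k}+\gamma_{a_k',\varepsilon_k}\big)$$
of mass at most 2, and take $\mu=\nu/\nu(E)$. By symmetry, $\varphi(h)\ge E(\|h\|-\|X\|)_+>0$ for $h\ne0$. So the unique median is 0.

Suppose that the terms of index less than $k$ have been chosen, and let $\nu'$ be their sum, $\gamma$ included. The computation of Lemma 1 ii) applies to each Gaussian component of $\nu'$. Hence, for $v\in D$ and $s\to0$,
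$$\int(\|x-sv\|-\|x\|)\,\nu'(dx)=s^2Q(v)+o(s^2),$$
where $Q$ is a positive definite quadratic form on $D$. It is not equivalent to $\|\cdot\|^2$, since $D$ is dense and $E$ is not isomorphic to a Hilbert space. We can therefore find unit vectors $u,v\in D$ with $k^2Q(u)<Q(v)$. For a large integer $n$, put
$$s=n^{-1/3},\qquad a_k=ksu,\qquad a_k'=sv,\qquad\varepsilon_k=s^{5/2},\qquad w_k=k/n.$$
We require the later terms to have total mass at most $1/(kn)$.

Consider a sample of size $n$. With probability at least $1-1/k-2e^{-k/2}$, it contains no point from the later terms, and at least one point from each of the two terms of index $k$. Moreover, as $n\to\infty$ with $k$ fixed, the following holds uniformly in the choice of the later terms.

- Since $\nu'(B(0,r))=O(r^7)$, all the points drawn from $\nu'$ have norm at least $s^{1/2}$, with probability tending to 1.
- All the points drawn from the terms of index $k$ are within $s^{9/4}$ of $\pm a_k$ or $\pm a_k'$, with probability tending to 1.
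- By Chebyshev's inequality, $\nu(E)\varphi_n(\pm a_k)=s^2k^2Q(u)+o_P(s^2)$ and $\nu(E)\varphi_n(\pm a_k')=s^2Q(v)+o_P(s^2)$.

As $\varphi_n$ is 1-Lipschitz, the points near $\pm a_k'$ then have larger values of $\varphi_n$ than those near $\pm a_k$, and none of them is the medoid. Hence $\|X_{T_n}\|\ge ks/2$, whereas $d_n+n^{-1/2}\le2s$.

We fix $n=n_k$ so large that this holds with probability at least $1-2/k-2e^{-k/2}$, that the earlier mass requirements can be met, and that $kn_k^{-1/6}\le2^{-k}$. Then (1) fails along $(n_k)$. Finally, by Anderson's inequality,
$$E\|X\|^{-1}\le C\Big(1+\sum_k w_k/\varepsilon_k\Big)=C\Big(1+\sum_k kn_k^{-1/6}\Big)<\infty.\qquad\square$$

## 4. Applications

### 4.1 The Hilbert case: a transition at the Brownian roughness

In this section $E$ is a Hilbert space, (A) holds, and for some $A,\theta>0$,
$$-\log\gamma(B(0,\varepsilon))\sim A\varepsilon^{-\theta}\quad\text{as }\varepsilon\to0.\tag{12}$$
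In $L_2[0,1]$, the Wiener measure satisfies (12) with $\theta=2$ and $A=1/8$. The fractional Brownian motion of index $\eta$ satisfies it with $\theta=1/\eta$ (Bronski (2003)).

**Corollary 1** *We have*
$$r_n\sim(A/\log n)^{1/\theta},\qquad\lambda_n\sim\frac{\theta\log n}{\kappa\,r_n^2}.$$
*For $f\in HD$, put $M_n=\langle f,X_{T_n}-\alpha_0\rangle$ and $\sigma^2=\langle H^{-1}f,f\rangle$.*

*i) If $\theta<2$, then $\sqrt{\lambda_n}\,M_n\Rightarrow\mathcal N(0,\sigma^2)$.*

*ii) If $\theta=2$, then $(\log n)M_n\Rightarrow\mathcal N\big(A\langle f,b\rangle,\ \kappa A\sigma^2/2\big)$.*

*iii) If $\theta>2$, then $M_n/r_n^2\to\langle f,b\rangle$ in probability.*

*If $U$ is even, the conclusion of i) holds for every $\theta$ and every $f\in E$.*

**Proof** Since $ES=0$, we have $\alpha_0=\int x\,w(x)\gamma(dx)$, where $w(x)=e^{-U(x)}/(\kappa\|x-\alpha_0\|)$ belongs to $L_2(\gamma)$. Thus $\alpha_0$ is in the Cameron–Martin space, and
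$$c\,\gamma(B(0,\varepsilon))\le\gamma(B(\alpha_0,\varepsilon))\le\gamma(B(0,\varepsilon)).$$
So (12) also holds for $\mu(B(\alpha_0,\varepsilon))$, and $d_n(\log n/A)^{1/\theta}\to1$ in probability. The equivalent of $r_n$ now follows from Theorem 3 i).

Next, $-\log F(t_n)\sim\log n$, $t_n=\kappa r_n^2/2$ and $t_{n+1}/t_n\to1$. By monotonicity,
$$-\log F(t)\sim A(2t/\kappa)^{-\theta/2}.$$
This function is convex, so the equivalence can be differentiated, which gives $\lambda_n$. Hence $\sqrt{\lambda_n}\,r_n^2$ is of order $(\log n)^{1/2-1/\theta}$, and it remains to apply Theorem 3. □

The bias $b$ can be nonzero. Let $e$ be a unit eigenvector of the covariance of $\gamma$, and let $w_1,w_2$ be nonnegative, nonzero Lipschitz functions supported in $[1,2]$ and $[3,4]$. Put
$$g(x)=\tanh\langle x,e\rangle\,\big(w_1(\|x\|)-c\,w_2(\|x\|)\big).$$
By invariance under the sign changes of the other coordinates, $\int g(x)\,x/\|x\|\,\gamma(dx)$ is a multiple of $e$. Choose $c>0$ so that it vanishes. For $\varepsilon>0$ small, $\mu=(1+\varepsilon g)\gamma$ satisfies (A) with $\alpha_0=0$. Since $\|x\|^{-2}$ is larger on the first shell than on the second, $\langle E[S/\rho^2],e\rangle>0$, and so $b\ne0$.

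### 4.2 The case of the supremum norm

Let $E=\{x\in C[0,1]:x(0)=0\}$ with the supremum norm. This space is neither a dual nor strictly convex. Let $X$ be the integrated Brownian motion, with covariance function $\Sigma$. It satisfies (A) with $U=0$ and $\alpha_0=0$.

The norm is almost surely Gâteaux differentiable at $X$. Hence $|X|$ attains its maximum at a unique point $\tau$, and $J(X)=\mathrm{sgn}(X(\tau))\,\delta_\tau$. For $s\in(0,1]$, define $f_s\in E^*$ by
$$f_s(x)=E\big[X(s)\,\mathrm{sgn}(X(\tau))\,x(\tau)\big],\qquad x\in E.$$

**Corollary 2** *The finite dimensional distributions of $\big(\sqrt{\lambda_n}\,f_s(X_{T_n})\big)_{s\in(0,1]}$ converge to those of a centered Gaussian process with covariance $(s,s')\mapsto f_s(\Sigma(s',\cdot))$.*

**Proof** For $v=\Sigma(s,\cdot)$, we have $\hat v=\delta_s$ and $Hv=f_s$. By Khoshnevisan and Shi (1998), $-\log P(\|X\|\le\varepsilon)$ is of order $\varepsilon^{-2/3}$. We apply Theorem 2 i) to the linear combinations of these vectors $v$. □
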